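# WHEN IS STRUCTURED TOTAL MAXIMUM LIKELIHOOD MORE ACCURATE THAN STRUCTURED TOTAL LEAST SQUARES?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured total maximum likelihood (STML) was proposed as a more accurate alternative to structured total least squares (STLS), on the evidence of simulations. We determine exactly when it is more accurate for nonsingular square systems with an $m$-channel periodic (block circulant) structure, under the Gaussian random-matrix model from which STML is derived. STML has the smaller mean-squared error (MSE) for all signals and all noise variances if and only if, at every frequency, the singular values $s_1\le\dots\le s_m$ of the $m\times m$ transfer matrix satisfy $\sum_i(s_1/s_i)^4\ge m/2$. This always holds for one or two channels and can fail for any larger number. The worst-case ratio of the two MSEs is $4m/27+O(1)$. Multiplying the logarithmic penalty by $2/m$ restores domination for all such matrices, and no larger factor does. For a single channel, the STML error is even stochastically smaller than the STLS error, yet an explicit Tikhonov estimate has a uniformly smaller MSE than both. For the triangular Toeplitz structure of order $n\ge3$, STML can be worse than STLS by a factor exceeding $\max\{1,4n/27\}$.

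**Key words.** total maximum likelihood, total least squares, mean-squared error, stochastic domination, circulant structures

**AMS subject classifications.** 62J07, 62C15, 65F22

## 1. Introduction.

In many linear inverse problems $\mathbf{Ax}\approx\mathbf b$, the errors in the model matrix follow a known pattern. The STLS method estimates these errors together with $\mathbf x$. Beck and Eldar [2] proposed to integrate them out instead, extending the unstructured estimate of [13, 14]. The resulting STML objective is the STLS objective plus a log-determinant penalty. They proved that its minimum is attained, and showed how to find it for circulant matrices and for block circulant matrices with circulant blocks (BCCB).

The main argument for STML is that it estimates $\mathbf x$ more accurately, especially for square systems, where STLS simply returns $\mathbf A^{-1}\mathbf b$. In [2] this is supported by experiments. The unstructured case has been studied through Cramér–Rao bounds and simulations [14], and Guo et al. [7] recently gave a convex reformulation and a faster algorithm. To our knowledge, there is no finite-sample theorem stating that either the structured or the unstructured estimate improves on STLS for every signal.

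Here we ask *for which matrices the STML estimate has a smaller MSE than the STLS estimate, whatever the signal and the noise variances are.* We answer this question completely for nonsingular square systems with $m$ input channels, $m$ output channels, and periodic boundary conditions. This class contains the circulant, BCCB, and unstructured cases. The necessary and sufficient condition is

$$\sum_{i=1}^m\Big(\frac{s_1}{s_i}\Big)^4\ge\frac m2\quad\text{at every frequency},\tag{1.1}$$

where $s_1\le\dots\le s_m$ are the singular values of the transfer matrix at that frequency. Thus, STML is a safe replacement for STLS with one or two channels, however large or ill conditioned the system is. With three or more channels it need not be.

Several classical results are close in spirit. Theobald [12] showed that ridge regression with a *fixed* parameter improves on least squares if the parameter is below twice the noise variance divided by $\|\mathbf x\|^2$. The constant 2 in (1.1) has the same origin. Linear estimates for random model matrices are treated in [5], and the scalar model without additive noise is that of a known coefficient of variation [6]. STML, however, is nonlinear: its ridge parameter depends on the data. Conditions that compare a trace with a largest eigenvalue, as (1.1) does, appear in Stein estimation [3, 4]. There the noise variance does not depend on the signal, and improvement requires at least three dimensions. Here it is dimensions one and two in which improvement is automatic.

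Our proofs use Stein's integration by parts [11] and conditioning on the modulus of an observation, a device from the estimation of bounded normal means [9, 10]. The main new ingredient is a dichotomy for the STML shrinkage factors (Lemma 2.2), which allows these tools to be applied one coordinate at a time.

Section 2 sets up the model and reduces it to a single frequency. In section 3 we prove criterion (1.1), show how to rescale the penalty when it fails, and bound the worst-case loss. Section 4 gives stronger results for circulant and BCCB matrices. Section 5 shows that the single-channel guarantee is lost for triangular Toeplitz matrices.

## 2. STML for periodic structures.

### 2.1. Basic definitions and notation.

Given structure matrices $\mathbf A_1,\dots,\mathbf A_p$ and a fixed nonsingular square matrix $\mathbf A$, we observe

$$\mathbf b=\Big(\mathbf A+\sum_{i=1}^pe_i\mathbf A_i\Big)\mathbf x+\mathbf w.\tag{2.1}$$

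The $e_i$ and the components of $\mathbf w$ are independent zero-mean normal variables with known variances $\sigma_e^2>0$ and $\sigma_w^2>0$, respectively. Hence $\mathbf b\sim N(\mathbf{Ax},\boldsymbol\Sigma_{\mathbf x})$, where

$$\boldsymbol\Sigma_{\mathbf u}=\sigma_e^2\sum_{i=1}^p\mathbf A_i\mathbf u\mathbf u^T\mathbf A_i^T+\sigma_w^2\mathbf I.$$

This is the model for which STML is the maximum likelihood estimate, and all our statements refer to it. We do not treat the errors-in-variables scheme of the simulations in [2], in which the true matrix is fixed and the given matrix is random.

For $\theta>0$, let $\hat{\mathbf x}_\theta$ be the solution of

$$\min_{\mathbf u}\big\{(\mathbf{Au}-\mathbf b)^T\boldsymbol\Sigma_{\mathbf u}^{-1}(\mathbf{Au}-\mathbf b)+\theta\log\det\boldsymbol\Sigma_{\mathbf u}\big\}.\tag{2.2}$$

Then $\hat{\mathbf x}_{\rm STML}=\hat{\mathbf x}_1$, while $\hat{\mathbf x}_{\rm STLS}=\mathbf A^{-1}\mathbf b$. Write ${\rm MSE}(\hat{\mathbf x})=E\|\hat{\mathbf x}-\mathbf x\|^2$. For a given $\mathbf A$, one estimate *dominates* another if its MSE is strictly smaller for every $\mathbf x$ and all $\sigma_e,\sigma_w>0$.

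Let $G$ be an abelian group of order $N$, and let $\mathbf S_g$ be the permutation matrix of translation by $g\in G$. The *$m$-channel periodic structure* has the structure matrices

$$\mathbf S_g\otimes\mathbf e_i\mathbf e_j^T,\qquad g\in G,\quad 1\le i,j\le m,$$

where $\mathbf e_i$ is the $i$th unit vector. Except in section 5, we use this structure and assume that $\mathbf A$ is in its span. For $m=1$ we obtain circulant matrices when $G$ is cyclic, and BCCB matrices when $G$ is a product of two cyclic groups. For cyclic $G$ and general $m$ we obtain the block circulant structure of [1] with square blocks. The case $N=1$ is the unstructured problem.

### 2.2. Reduction to a single frequency.

We follow the decomposition in [2, section 5]. The unitary Fourier transform of $G$ maps $\mathbf u$ to vectors $\tilde{\mathbf u}_\chi\in\mathbb C^m$, indexed by the characters (frequencies) $\chi$. It maps $\mathbf A$ to a block diagonal matrix with $m\times m$ blocks $\mathbf A_\chi$. If $\mathbf u^{(j)}$ denotes the $j$th channel of $\mathbf u$, then

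$$\boldsymbol\Sigma_{\mathbf u}=\sigma_e^2\Big(\sum_{g,j}\mathbf S_g\mathbf u^{(j)}\mathbf u^{(j)T}\mathbf S_g^T\Big)\otimes\mathbf I_m+\sigma_w^2\mathbf I.$$

By orthogonality of characters, $\boldsymbol\Sigma_{\mathbf u}$ is mapped to the blocks $(N\sigma_e^2\|\tilde{\mathbf u}_\chi\|^2+\sigma_w^2)\mathbf I_m$.

Choose one character from each conjugate pair. Put $\mathbb F=\mathbb R$ and $k=1$ if $\chi$ is real, and $\mathbb F=\mathbb C$ and $k=2$ otherwise. We identify $\mathbb F$ with $\mathbb R^k$ and denote its real inner product by a dot. For the chosen characters, the $\tilde{\mathbf u}_\chi$ range freely over $\mathbb F^m$. The residuals $\tilde{\mathbf b}_\chi-\mathbf A_\chi\tilde{\mathbf x}_\chi$ are independent normal vectors, circularly symmetric when $k=2$.

Fix $\chi$, and write $\mathbf A_\chi^*\mathbf A_\chi=\mathbf V{\rm diag}(s_i^2)\mathbf V^*$, with $\mathbf V$ unitary over $\mathbb F$ and $s_1\le\dots\le s_m$. Define

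$$\boldsymbol\xi=\frac{\sqrt N\sigma_e}{\sigma_w}\mathbf V^*\tilde{\mathbf x}_\chi,\qquad \mathbf z=\frac{\sqrt N\sigma_e}{\sigma_w}\mathbf V^*\mathbf A_\chi^{-1}\tilde{\mathbf b}_\chi,\qquad \rho_i=\frac{N\sigma_e^2}{s_i^2},\qquad\mu=\theta m.$$

Then $\rho_1\ge\dots\ge\rho_m$, and

$$z_i=\xi_i+\varepsilon_i,\qquad\varepsilon_i\sim N\Big(0,\frac{\rho_iv}{k}\mathbf I_k\Big)\text{ independent},\qquad v=1+\|\boldsymbol\xi\|^2.\tag{2.3}$$

In these coordinates the STLS estimate is $\mathbf z$. Problem (2.2) separates, and $\hat{\mathbf x}_\theta$ corresponds to the minimizer $\mathbf y\in\mathbb F^m$ of

$$F(\mathbf u)=\frac{\sum_j|u_j-z_j|^2/\rho_j}{1+\|\mathbf u\|^2}+\mu\log(1+\|\mathbf u\|^2).$$

Summing over the chosen characters gives

$$\|\hat{\mathbf x}_\theta-\mathbf x\|^2=\frac{\sigma_w^2}{N\sigma_e^2}\sum_\chi k_\chi\|\mathbf y_\chi-\boldsymbol\xi_\chi\|^2,\tag{2.4}$$

and likewise for STLS with $\mathbf z_\chi$ in place of $\mathbf y_\chi$.

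### 2.3. The shrinkage factors.

The ridge form of $\mathbf y$ is known in the unstructured real case [7, 14]. We include a short proof covering both fields and every $\mu>0$.

LEMMA 2.1. *The function*

$$H(t)=t-\mu+\sum_j|z_j|^2\,\frac{t(1+t\rho_j)-\mu}{(1+t\rho_j)^2}$$

*has a unique positive root $\lambda$. This root is a smooth function of the $|z_j|^2$ and satisfies $\lambda\le\mu$, strictly if $\mathbf z\ne\mathbf 0$. The unique minimizer of $F$ is*

$$y_j=(1-\varphi_j)z_j,\qquad\varphi_j=\frac{a_j}{1+a_j},\qquad a_j=\lambda\rho_j.$$

*With $\nu=1+\|\mathbf y\|^2$, we have $H'(\lambda)\ge\nu$ and*

$$(\mu-\lambda)\nu=\lambda\sum_ja_j|y_j|^2.\tag{2.5}$$

*Proof.* We have $H(0)<0\le H(\mu)$, with $H(\mu)>0$ if $\mathbf z\neq\mathbf 0$. Also,

$$H'(t)=1+\sum_j\frac{|z_j|^2}{(1+t\rho_j)^2}\Big(1+\frac{2\mu\rho_j}{1+t\rho_j}\Big).$$

This gives the assertions on $\lambda$ and $H'$, and (2.5) is a rearrangement of $H(\lambda)=0$.

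Put $D(\mathbf u)=\sum_j|u_j-z_j|^2/\rho_j$. The vector $\mathbf y$ is the unique minimizer of $D(\mathbf u)+\lambda\|\mathbf u\|^2$, and $D(\mathbf y)=(\mu-\lambda)\nu$ by (2.5). For $\mathbf u\ne\mathbf y$ and $\nu'=1+\|\mathbf u\|^2$, it follows that $D(\mathbf u)+\lambda\nu'>\mu\nu$. Hence

$$F(\mathbf u)>\mu\frac{\nu}{\nu'}-\lambda+\mu\log\nu'\ge\mu-\lambda+\mu\log\nu=F(\mathbf y).\qquad∎$$

Define $\ell>0$ and $\tau\in(0,1)$ by

$$\ell(1+\ell)=\mu\rho_1,\qquad\tau=\frac{\ell}{1+\ell}.$$

By (2.5), $\mu-\lambda\le\lambda a_1$. Therefore, for every $\mathbf z$,

$$\lambda(1+a_1)\ge\mu,\qquad a_1\ge\ell,\qquad\varphi_1\ge\tau.\tag{2.6}$$

The next lemma describes how a shrinkage factor responds to its own coordinate. Either it increases and stays below $\tau$, or it decreases slowly.

LEMMA 2.2 (dichotomy). *Fix $i$ and all $z_j$ with $j\ne i$. Regard $\varphi=\varphi_i$ and $Q=\lambda(1+a_i)-\mu$ as functions of $r=|z_i|$. Then one of the following holds for all $r\ge0$:*

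(a) *$Q\le0$, $\varphi$ is nondecreasing, and $\varphi\le\tau$;*

(b) *$Q>0$ and $-\varphi^2/2\le r\varphi'\le0$.*

*Proof.* If $Q$ vanishes at some $r_0$, then $\lambda(r_0)$ is a root of $H$ for every $r$, so $Q\equiv0$. By continuity, $Q$ therefore has constant sign. Implicit differentiation gives

$$r\lambda'=-\frac{2|y_i|^2Q}{H'(\lambda)}.$$

If $Q\le0$, then $\lambda$ and $\varphi$ are nondecreasing. Moreover, $a_i(1+a_i)\le\mu\rho_i\le\mu\rho_1$, so $\varphi\le\tau$.

Suppose that $Q>0$, and put $\eta=\mu-\lambda$. Then $Q+\eta=\lambda a_i$. By Lemma 2.1, $|y_i|^2/H'(\lambda)\le|y_i|^2/\nu\le\eta/(\lambda a_i)$. Thus

$$0\le-r\lambda'\le\frac{2Q\eta}{Q+\eta}\le\frac{Q+\eta}{2}=\frac{\lambda a_i}2.$$

Multiplying by $d\varphi/d\lambda=\rho_i/(1+a_i)^2$ gives (b). ∎

## 3. Comparison of mean-squared errors.

### 3.1. The domination criterion.

For each frequency, let

$$q_\chi=\sum_{i=1}^m\Big(\frac{s_1}{s_i}\Big)^4=\sum_{i=1}^m\frac{\rho_i^2}{\rho_1^2},\qquad q(\mathbf A)=\min_\chi q_\chi\in[1,m].$$

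THEOREM 3.1 (domination criterion). *Let $\mathbf A$ be nonsingular with the $m$-channel periodic structure, and let $\theta>0$. Under model (2.1), $\hat{\mathbf x}_\theta$ dominates $\hat{\mathbf x}_{\rm STLS}$ if and only if*

$$\theta m\le2q(\mathbf A).\tag{3.1}$$

*If (3.1) fails, then for all sufficiently small $\sigma_e$ and every $\sigma_w$ there is an $\mathbf x$ with ${\rm MSE}(\hat{\mathbf x}_\theta)>{\rm MSE}(\hat{\mathbf x}_{\rm STLS})$.*

For $\theta=1$, this is (1.1). Taking $\mathbf A=\mathbf I_N\otimes{\rm diag}(1,c,\dots,c)$ with $c$ large makes $q(\mathbf A)$ arbitrarily close to 1. We thus obtain the following.

COROLLARY 3.2. *The estimate $\hat{\mathbf x}_\theta$ dominates STLS for every nonsingular $\mathbf A$ with the $m$-channel periodic structure if and only if $\theta\le2/m$. In particular, STML has this property if and only if $m\le2$.*

*Example.* For three channels, STML dominates STLS exactly when $(s_1/s_2)^4+(s_1/s_3)^4\ge1/2$ at every frequency. If $s_2=s_3$, this says that the condition number of $\mathbf A_\chi$ is at most $\sqrt2$. For any $m$, condition numbers at most $2^{1/4}$ suffice. When the criterion fails, the choice $\theta=2q(\mathbf A)/m$ restores domination and requires no knowledge of $\mathbf x$.

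### 3.2. A risk inequality.

The proof of Theorem 3.1 rests on a bound for the single-frequency difference

$$\Delta=E\|\mathbf y-\boldsymbol\xi\|^2-E\|\mathbf z-\boldsymbol\xi\|^2=\sum_i\big(E[\varphi_i^2|z_i|^2]-2E[\varphi_i\,z_i\cdot\varepsilon_i]\big).\tag{3.2}$$

We need the following property of the normal distribution.

LEMMA 3.3. *Let $z\sim N(\xi,(\omega/k)\mathbf I_k)$ with $k\in\{1,2\}$, and let $r=|z|$. Then $E[\xi\cdot z\mid r]\ge0$. For every bounded nondecreasing function $\psi$,*

$$E[\psi(r)\,\xi\cdot z]\le\frac{|\xi|^2}{|\xi|^2+\omega}E[\psi(r)r^2].$$

*Proof.* See Appendix A. ∎

PROPOSITION 3.4. *For every $\boldsymbol\xi$ and every $\mu>0$,*

$$\Delta<v\rho_1E\Big[\frac{a_1(\lambda-2q_\chi)}{(1+a_1)^2}\Big].\tag{3.3}$$

*In addition, $E[\varphi_i\,z_i\cdot\varepsilon_i]\ge0$ for every $i$.*

*Proof.* Fix $i$ and condition on all $z_j$ with $j\ne i$. Drop the subscript $i$, and put $r=|z|$ and $\omega=\rho_iv$. We claim that the conditional $i$th term of (3.2) satisfies

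$$\Delta_i:=E[\varphi^2r^2]-2E[\varphi\,z\cdot\varepsilon]\le E\big[|\xi|^2\varphi_1^2-2\omega\varphi(1-\varphi)\big].\tag{3.4}$$

We treat the two cases of Lemma 2.2 separately.

*Case* (a). Let $\tilde E$ denote expectation after reweighting by the probability density $r^2/(|\xi|^2+\omega)$. Lemma 3.3 gives $E[\varphi\,z\cdot\varepsilon]\ge\omega\tilde E\varphi\ge0$. Hence

$$\Delta_i\le|\xi|^2\tilde E\varphi^2-\omega\tilde E[\varphi(2-\varphi)].$$

We have $\tilde E\varphi^2\le\tau^2\le E\varphi_1^2$ by (a) and (2.6). Since both $\varphi(2-\varphi)$ and $r^2$ are nondecreasing in $r$,

$$\tilde E[\varphi(2-\varphi)]\ge E[\varphi(2-\varphi)]\ge2E[\varphi(1-\varphi)].$$

This proves (3.4).

*Case* (b). The factor $\varphi$ is a smooth function of $z$ with bounded gradient. We may therefore use Stein's identity $E[g(z)\cdot\varepsilon]=(\omega/k)E[{\rm div}\,g(z)]$. For $g=\varphi z$, it gives

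$$E[\varphi\,z\cdot\varepsilon]=\omega E[\varphi+r\varphi'/k]\ge0.$$

For $g=\varphi^2(z+\xi)$, it gives

$$E[\varphi^2(r^2-|\xi|^2)]=\omega E\Big[\varphi^2+\frac2k\varphi\varphi'\Big(r+\frac{\xi\cdot z}r\Big)\Big]\le\omega E\Big[\varphi^2+\frac2k\varphi\,r\varphi'\Big].$$

The inequality holds because $\varphi'\le0$ and $E[\xi\cdot z\mid r]\ge0$. Combining these relations and using $-r\varphi'\le\varphi^2/2$, we obtain

$$\begin{aligned}\Delta_i&\le E\Big[|\xi|^2\varphi^2+\omega\Big(\varphi^2-2\varphi-\frac2k(1-\varphi)r\varphi'\Big)\Big]\\&\le E\big[|\xi|^2\varphi^2-2\omega\varphi(1-\varphi)-\omega\varphi^3\big].\end{aligned}$$

Since $\varphi\le\varphi_1$, (3.4) follows.

Now remove the conditioning and sum over $i$. As $\|\boldsymbol\xi\|^2<v$,

$$\Delta<vE\Big[\varphi_1^2-2\sum_i\rho_i\varphi_i(1-\varphi_i)\Big].$$

Finally, $\varphi_1^2=\lambda^2\rho_1^2/(1+a_1)^2$, while

$$\rho_i\varphi_i(1-\varphi_i)=\frac{\lambda\rho_i^2}{(1+a_i)^2}\ge\frac{\lambda\rho_i^2}{(1+a_1)^2}.$$

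Substitution gives (3.3). ∎

We can now establish the criterion.

*Proof of Theorem* 3.1. If (3.1) holds, then $\lambda\le\mu\le2q_\chi$ at every frequency. By (3.3), every $\Delta$ is negative, and (2.4) gives domination.

Conversely, suppose that $\mu>2q_\chi$ for some $\chi$. As $\sigma_e\to0$, we have $\rho_1\to0$ with the ratios $\rho_i/\rho_1$ fixed. By (2.6), $\mu/(1+\mu\rho_1)\le\lambda\le\mu$. Thus $\varphi_i=\mu\rho_i+O(\rho_1^2)$, uniformly in $\mathbf z$. Take $\boldsymbol\xi=t\mathbf e_1$, so that $v=1+t^2$. We have

$$E|z_i|^2=|\xi_i|^2+\rho_iv,\qquad E[z_i\cdot\varepsilon_i]=\rho_iv,\qquad E[|z_i||\varepsilon_i|]=O(v\sqrt{\rho_1}).$$

Substituting in (3.2) gives, uniformly in $t$,

$$\Delta=\mu\rho_1^2v\Big(\mu\frac{t^2}{1+t^2}-2q_\chi+O(\sqrt{\rho_1})\Big).$$

For every sufficiently small $\sigma_e$, it follows that $\Delta\to+\infty$ as $t\to\infty$. Set the signal to zero at the other chosen frequencies. Their contributions to (2.4) do not depend on $t$, so the total difference is positive for large $t$. ∎

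### 3.3. The worst-case loss.

We next quantify the failure. For fixed $G$, $m$, and $\theta$, let

$$\mathcal R=\sup\frac{{\rm MSE}(\hat{\mathbf x}_\theta)}{{\rm MSE}(\hat{\mathbf x}_{\rm STLS})},$$

where the supremum is over all nonsingular structured $\mathbf A$, all $\mathbf x$, and all $\sigma_e,\sigma_w>0$.

THEOREM 3.5 (worst-case ratio). *If $\mu=\theta m>2$, then*

$$1<\frac{4(\mu+1)^3}{27\mu^2}\le\mathcal R\le\min\Big\{\frac{\mu+2}4,\ \frac{4\mu}{27}+2\Big\}.$$

*In particular, for STML, $\mathcal R=4m/27+O(1)$ uniformly in $G$.*

*Proof.* By (2.4), it suffices to prove the upper bounds at one frequency. There the STLS risk is $vT$, with $T=\sum_i\rho_i\ge\rho_1$. Inequality (3.3) gives $\Delta\le v\rho_1(\mu-2)/4$, which is the first bound.

For the second, put $\bar a=\sum_ja_j|y_j|^2/\nu$, so that $\lambda(1+\bar a)=\mu$ by (2.5). Then

$$\|\mathbf z-\mathbf y\|^2=\sum_ja_j^2|y_j|^2\le\lambda\rho_1\bar a\nu=\mu\rho_1\nu\frac{\bar a}{1+\bar a}.$$

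By Jensen's inequality,

$$1+\|\mathbf z\|^2=1+\sum_j(1+a_j)^2|y_j|^2\ge\nu(1+\bar a)^2.$$

Since $\bar a/(1+\bar a)^3\le4/27$ and $\|\mathbf z-\mathbf y\|\le\|\mathbf z\|$, we obtain $\|\mathbf z-\mathbf y\|^2\le c(1+\|\mathbf z\|^2)$ with $c=\min\{1,4\mu\rho_1/27\}$. By (3.2) and the last assertion of Proposition 3.4,

$$\Delta\le E\|\mathbf z-\mathbf y\|^2\le cv(1+T)\le v\Big(\frac{4\mu\rho_1}{27}+T\Big).$$

This is the second bound.

For the lower bound, take $\mathbf A=\mathbf I_N\otimes{\rm diag}(s_i)$ such that $\rho_1=\rho$ is fixed and $\rho_2=\dots=\rho_m=t^{-4}$. Let $\boldsymbol\xi=t\mathbf e_1$ at the trivial character and $\boldsymbol\xi=\mathbf 0$ elsewhere. Realize the noise using fixed standard normal variables $\zeta_j$, and let $t\to\infty$.

At the trivial character, almost surely $z_1/t\to1+\sqrt\rho\,\zeta_1\ne0$ and $z_j\to0$ for $j>1$. Dividing $H(\lambda)=0$ by $z_1^2$ shows that $\lambda(1+a_1)\to\mu$, and hence $a_1\to\ell$. Therefore

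$$y_1/t\to\kappa(1+\sqrt\rho\,\zeta_1),\qquad\kappa=\frac1{1+\ell},\qquad\rho=\frac{1-\kappa}{\mu\kappa^2}.$$

The normalized STLS risk, summed over all frequencies, is $\rho t^2(1+o(1))$. Fatou's lemma now gives

$$\mathcal R\ge\kappa^2+\frac{(1-\kappa)^2}{\rho}=\kappa^2\big(1+\mu(1-\kappa)\big).\tag{3.5}$$

Every $\kappa\in(0,1)$ arises from some $\rho>0$. The right-hand side equals 1 at $\kappa=1$ and has its strict maximum $4(\mu+1)^3/(27\mu^2)$ at $\kappa=2(\mu+1)/(3\mu)<1$. ∎

## 4. Circulant and BCCB structures.

In this section $m=\theta=1$. The blocks $\mathbf A_\chi$ are the eigenvalues $\alpha_\chi$ of $\mathbf A$, and we omit coordinate subscripts. By (2.5), $Q=\lambda a/\nu>0$, so case (b) of Lemma 2.2 always applies.

### 4.1. Stochastic domination.

Write $X\le_{\rm st}Y$ if $P(X>t)\le P(Y>t)$ for all $t$. When applied to error norms, this ordering implies domination under every nondecreasing loss; see Hwang [8]. For each frequency, put $\rho_\chi=N\sigma_e^2/|\alpha_\chi|^2$, let $\tau_\chi$ be as in section 2.3, and define

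$$c_\chi=\min\big\{1-\tau_\chi/6,\ 2\rho_\chi^{-1/3}\big\}<1.$$

THEOREM 4.1 (stochastic domination). *Let $\mathbf A$ be nonsingular with the single-channel periodic structure. For all $\mathbf x$, $\sigma_e$, $\sigma_w$, and $\chi$,*

$$\big|(\tilde{\mathbf x}_{\rm STML}-\tilde{\mathbf x})_\chi\big|\le_{\rm st}c_\chi\big|(\tilde{\mathbf x}_{\rm STLS}-\tilde{\mathbf x})_\chi\big|,$$

*where tildes denote the Fourier transforms of the estimates and the signal. Consequently, for every matrix $\mathbf L$ with the same structure, including $\mathbf L=\mathbf I$ and $\mathbf L=\mathbf A$,*

$$\|\mathbf L(\hat{\mathbf x}_{\rm STML}-\mathbf x)\|\le_{\rm st}\Big(\max_\chi c_\chi\Big)\|\mathbf L(\hat{\mathbf x}_{\rm STLS}-\mathbf x)\|.$$

Note that $c_\chi\to0$ as $\alpha_\chi\to0$, so the gain is unbounded at ill-conditioned frequencies. The proof shows that STML contracts the data by more than enough to pay for its bias. The cost of the bias is measured by the following lemma on the noncentral chi-square distribution.

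LEMMA 4.2. *For every $\beta\ge0$, $\chi_k^2(\beta)\le_{\rm st}e^{\beta/k}\chi_k^2(0)$.*

*Proof.* See Appendix B. ∎

*Proof of Theorem* 4.1. The map $z\mapsto y(z)$ is radial, with modulus $h(r)=r(1-\varphi)$. By Lemma 2.2(b) and (2.6),

$$0<h'(r)\le1-\varphi+\varphi^2/2\le1-\tau+\tau^2/2.$$

For a second bound, use $h$ as the independent variable. Equation (2.5) reads $\lambda+\lambda^2\rho h^2/(1+h^2)=1$, which gives

$$h\frac{d\lambda}{dh}=-\frac{2\lambda(1-\lambda)}{(2-\lambda)(1+h^2)},\qquad\frac{\rho\lambda}{1+h^2}=\rho\lambda-\frac{1-\lambda}\lambda.$$

Differentiating $r=h(1+\rho\lambda)$ and applying the arithmetic-geometric mean inequality, we find

$$\frac{dr}{dh}=\frac{\rho\lambda^3+1+(1-\lambda)^2}{\lambda(2-\lambda)}\ge\frac12\Big(\rho\lambda^2+\frac1\lambda\Big)\ge\frac32\Big(\frac\rho4\Big)^{1/3}.$$

Since $h(0)=0$, these bounds on $h'$ also hold for $h(r)/r$. Hence $y(\cdot)$ is Lipschitz on $\mathbb R^k$ with constant

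$$K=\min\big\{1-\tau+\tau^2/2,\ \tfrac23(4/\rho)^{1/3}\big\}.$$

The map is onto because $h(r)\ge r/(1+\rho)$. Choose $z_0$ with $y(z_0)=\xi$, and let $\lambda_0,a_0$ be the corresponding parameters. By (2.6), $\lambda_0\ge\ell/\rho=1-\tau$. Using (2.5) with $\nu=v$, we get

$$|z_0-\xi|^2=a_0^2|\xi|^2=(1-\lambda_0)\rho v\le\tau\rho v.$$

Thus $k|z-z_0|^2/(\rho v)$ has the law $\chi_k^2(\beta)$ with $\beta\le k\tau$. By Lemma 4.2,

$$|y-\xi|\le K|z-z_0|\le_{\rm st}Ke^{\tau/2}|z-\xi|.$$

On $[0,1]$ we have $e^{\tau/2}\le1+2\tau/3$ and

$$(1+2\tau/3)(1-\tau+\tau^2/2)=1-\tau/3-\tau^2/6+\tau^3/3\le1-\tau/6.$$

Also, $\frac53\cdot\frac23\cdot4^{1/3}<2$. Hence $Ke^{\tau/2}\le c_\chi$, which proves the first assertion. The second follows because the chosen frequencies are independent, and stochastic order is preserved under sums of independent variables. ∎

### 4.2. Comparison with Tikhonov regularization.

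The experiments in [2] also compare STML with Tikhonov regularization. In the single-channel case this comparison has a uniform answer as well, provided the parameter is chosen as

$$\hat{\mathbf x}_{\rm T}=(\mathbf A^T\mathbf A+N\sigma_e^2\mathbf I)^{-1}\mathbf A^T\mathbf b.$$

THEOREM 4.3. *For every nonsingular $\mathbf A$ with the single-channel periodic structure, and all $\mathbf x$, $\sigma_e$, and $\sigma_w$,*

$${\rm MSE}(\hat{\mathbf x}_{\rm T})<{\rm MSE}(\hat{\mathbf x}_{\rm STML})<{\rm MSE}(\hat{\mathbf x}_{\rm STLS}).$$

*In particular, STML is inadmissible under squared error loss.*

*Proof.* The second inequality is Theorem 3.1. For the first, note that $\hat{\mathbf x}_{\rm T}$ corresponds to $y_{\rm T}=z/(1+\rho)$. Write $y=y_{\rm T}+\psi(r)z$, where $\psi=1-\varphi-1/(1+\rho)$. The function $\psi$ is bounded and nondecreasing, and it is positive for $r>0$ because $\lambda<1$. By Lemma 3.3,

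$$\begin{aligned}E|y-\xi|^2-E|y_{\rm T}-\xi|^2&=E[\psi^2r^2]+2E\Big[\psi\Big(\frac{r^2}{1+\rho}-\xi\cdot z\Big)\Big]\\&\ge E[\psi^2r^2]+2\Big(\frac1{1+\rho}-\frac{|\xi|^2}{|\xi|^2+\rho v}\Big)E[\psi r^2].\end{aligned}$$

This is positive because $v>|\xi|^2$. ∎

## 5. The triangular Toeplitz structure.

The single-channel guarantee depends on the boundary conditions. Causal convolution with zero initial conditions has the structure matrices $\mathbf I,\mathbf J,\dots,\mathbf J^{n-1}$, where $\mathbf J$ is the $n\times n$ lower shift matrix. These matrices commute, just as circulant matrices do. Nevertheless, they admit the same lower bound as $n$ separate channels.

THEOREM 5.1. *Consider the triangular Toeplitz structure of order $n\ge3$, with $\mathbf A=\mathbf I$. For every $C<4(n+1)^3/(27n^2)$, there are $\mathbf x$, $\sigma_e$, and $\sigma_w$ such that*

$${\rm MSE}(\hat{\mathbf x}_{\rm STML})>C\,{\rm MSE}(\hat{\mathbf x}_{\rm STLS}).$$

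*Here $\hat{\mathbf x}_{\rm STML}$ may be any measurable selection of a global minimizer.*

*Proof.* See Appendix C. ∎

## 6. Conclusion.

For nonsingular periodic systems under the random-matrix model, the advantage of STML over STLS is decided by an explicit condition on the singular values at each frequency. The condition always holds for one or two channels. With more channels, the weight that the likelihood assigns to the logarithmic penalty can be too large, and Theorem 3.1 gives the exact range of safe weights.

We have not determined whether the stochastic ordering of Theorem 4.1 extends to two channels, nor the exact value of $\mathcal R$ in Theorem 3.5. Overdetermined systems, for which STLS no longer equals least squares, also remain to be studied.

## Appendix A. Proof of Lemma 3.3.

The case $\xi=0$ is trivial. Otherwise, put $t=kr|\xi|/\omega$. Given $r$, the direction $d=z/r$ has density proportional to $\exp(t\,d\cdot\xi/|\xi|)$ with respect to the uniform distribution on the unit sphere. The normalizing function $M(t)=\sum_jc_jt^{2j}$ is $\cosh t$ for $k=1$ and the modified Bessel function $I_0(t)$ for $k=2$. In both cases, $(2j+2)c_{j+1}=c_j/(2j+k)$. Hence $E[\xi\cdot z\mid r]=r^2\gamma(r)$, where

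$$\gamma(r)=\frac{k|\xi|^2}\omega\,\frac{M'(t)}{tM(t)}=\frac{k|\xi|^2}\omega\,\frac{\sum_jc_jt^{2j}/(2j+k)}{\sum_jc_jt^{2j}}\ge0.$$

The derivative of the last fraction with respect to $\log t$ is the covariance of $2j$ and $1/(2j+k)$ under weights proportional to $c_jt^{2j}$. This covariance is nonpositive, so $\gamma$ is nonincreasing.

Let $\tilde E$ be the expectation reweighted by $r^2/(|\xi|^2+\omega)$. Then $\tilde E\gamma=|\xi|^2/(|\xi|^2+\omega)$. Chebyshev's association inequality gives $\tilde E[\psi\gamma]\le\tilde E\psi\,\tilde E\gamma$, which is the assertion.

## Appendix B. Proof of Lemma 4.2.

Let $\Phi_k(u;\beta)$ and $f_k(u;\beta)$ be the distribution function and density of $\chi_k^2(\beta)$. This law is a Poisson$(\beta/2)$ mixture of central laws with $k+2j$ degrees of freedom. For central laws,

$$\Phi_d-\Phi_{d+2}=2f_{d+2},\qquad f_{d+2}(u)=\frac udf_d(u).$$

Consequently,

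$$\partial_\beta\Phi_k(u;\beta)=-f_{k+2}(u;\beta)\ge-\frac ukf_k(u;\beta).$$

It follows that $\beta\mapsto\Phi_k(ue^{\beta/k};\beta)$ is nondecreasing. Thus $\Phi_k(ue^{\beta/k};\beta)\ge\Phi_k(u;0)$, as required.

## Appendix C. Proof of Theorem 5.1.

Let $\mathbf L(\mathbf u)$ be the lower triangular Toeplitz matrix with first column $\mathbf u$. Put $\rho=\sigma_e^2$ and $\sigma=\sigma_w$, so that $\boldsymbol\Sigma_{\mathbf u}=\rho\mathbf L(\mathbf u)\mathbf L(\mathbf u)^T+\sigma^2\mathbf I$. Fix $\rho$ and a signal with $x_1\ne0$. Realize the data as

$$\mathbf b^\sigma=\mathbf b+\sigma\boldsymbol\zeta,\qquad\mathbf b=\mathbf x+\mathbf L(\mathbf x)\mathbf e,$$

where $\boldsymbol\zeta$ is standard normal and $\mathbf e$ is the vector of structure perturbations. Almost surely $b_1\ne0$. Define $\kappa\in(0,1)$ by $1-\kappa=n\rho\kappa^2$. We claim that any global minimizers $\mathbf u=\mathbf u^\sigma$ of the STML objective $f_\sigma$ converge to $\kappa\mathbf b$ as $\sigma\to0$.

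The Cauchy–Schwarz inequality and Minkowski's determinant inequality give, respectively,

$$(\mathbf u-\mathbf b^\sigma)^T\boldsymbol\Sigma_{\mathbf u}^{-1}(\mathbf u-\mathbf b^\sigma)\ge\frac{(u_1-b_1^\sigma)^2}{\rho u_1^2+\sigma^2},\qquad\log\det\boldsymbol\Sigma_{\mathbf u}\ge n\log(\rho u_1^2+\sigma^2).\tag{C.1}$$

Denote the sum of the two right-hand sides by $g_\sigma(u_1)$. As $\sigma\to0$, we have $g_\sigma\to g_0$ locally uniformly on $\mathbb R\setminus\{0\}$. Moreover, $g_\sigma(u_1)\to\infty$ if at the same time $u_1\to0$ or $|u_1|\to\infty$.

In terms of $t=b_1/u_1$, the function $g_0$ equals $(t-1)^2/\rho-2n\log|t|$ plus a constant. Its unique global minimizer is therefore $u_1=\kappa b_1$. Since $\mathbf L(\mathbf b)^{-1}\mathbf b=\mathbf e_1$, we also have $f_\sigma(\kappa\mathbf b)\to g_0(\kappa b_1)$. It follows that $u_1^\sigma\to\kappa b_1$ and that the gaps in both inequalities (C.1) tend to zero.

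Write $\mathbf L=\mathbf L(\mathbf u^\sigma)$. The vanishing of the second gap gives $\det(\mathbf I+\sigma^2(\rho\mathbf L\mathbf L^T)^{-1})\to1$. Hence $\boldsymbol\Sigma_{\mathbf u}\preceq(1+o(1))\rho\mathbf L\mathbf L^T$. With $\mathbf h=\mathbf L^{-1}\mathbf b^\sigma$, the vanishing of the first gap then gives

$$\limsup\|\mathbf e_1-\mathbf h\|^2\le(1-1/\kappa)^2.$$

As $h_1\to1/\kappa$, this forces $\mathbf h\to\mathbf e_1/\kappa$. Since $\mathbf L(\mathbf h)\mathbf u^\sigma=\mathbf L(\mathbf u^\sigma)\mathbf h=\mathbf b^\sigma$, the claim follows.

By Fatou's lemma,

$$\liminf_{\sigma\to0}{\rm MSE}(\hat{\mathbf x}_{\rm STML})\ge\kappa^2\rho\|\mathbf L(\mathbf x)\|_F^2+(1-\kappa)^2\|\mathbf x\|^2,$$

whereas ${\rm MSE}(\hat{\mathbf x}_{\rm STLS})\to\rho\|\mathbf L(\mathbf x)\|_F^2$. For $\mathbf x=(\delta,0,\dots,0,1)^T$, both $\|\mathbf L(\mathbf x)\|_F^2$ and $\|\mathbf x\|^2$ tend to 1 as $\delta\to0$. The lower bound on the ratio therefore tends to $\kappa^2(1+n(1-\kappa))$. Choosing $\rho$ as in the maximization of (3.5), then $\delta$ small, and then $\sigma$ small completes the proof.

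## REFERENCES

[1] A. Beck and A. Ben-Tal, *A global solution for the structured total least squares problem with block circulant matrices*, SIAM J. Matrix Anal. Appl., 27 (2005), pp. 238–255.

[2] A. Beck and Y. C. Eldar, *Structured total maximum likelihood: An alternative to structured total least squares*, SIAM J. Matrix Anal. Appl., 31 (2010), pp. 2623–2649.

[3] M. E. Bock, *Minimax estimators of the mean of a multivariate normal distribution*, Ann. Statist., 3 (1975), pp. 209–218.

[4] G. Casella, *Minimax ridge regression estimation*, Ann. Statist., 8 (1980), pp. 1036–1056.

[5] Y. C. Eldar, *Minimax estimation of deterministic parameters in linear models with a random model matrix*, IEEE Trans. Signal Process., 54 (2006), pp. 601–612.

[6] L. J. Gleser and J. D. Healy, *Estimating the mean of a normal distribution with known coefficient of variation*, J. Amer. Statist. Assoc., 71 (1976), pp. 977–981.

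[7] R. Guo, J. Zhu, X. Jiang, and F. Qu, *Fast and efficient implementation of the maximum likelihood estimation for the linear regression with Gaussian model uncertainty*, arXiv:2507.11249, 2025.

[8] J. T. Hwang, *Universal domination and stochastic domination: Estimation simultaneously under a broad class of loss functions*, Ann. Statist., 13 (1985), pp. 295–314.

[9] O. Kortbi and É. Marchand, *Estimation of a multivariate normal mean with a bounded signal to noise ratio*, arXiv:1204.6054, 2012.

[10] É. Marchand and F. Perron, *Improving on the MLE of a bounded normal mean*, Ann. Statist., 29 (2001), pp. 1078–1093.

[11] C. M. Stein, *Estimation of the mean of a multivariate normal distribution*, Ann. Statist., 9 (1981), pp. 1135–1151.

[12] C. M. Theobald, *Generalizations of mean square error applied to ridge regression*, J. Roy. Statist. Soc. Ser. B, 36 (1974), pp. 103–106.

[13] A. Wiesel, Y. C. Eldar, and A. Beck, *Maximum likelihood estimation in linear models with Gaussian model matrix*, IEEE Signal Process. Lett., 13 (2006), pp. 292–295.

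[14] A. Wiesel, Y. C. Eldar, and A. Yeredor, *Linear regression with Gaussian model uncertainty: Algorithms and bounds*, IEEE Trans. Signal Process., 56 (2008), pp. 2194–2205.
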